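# Virtual-Bus Hybrid Angle Control and Global Stability of Meshed Converter Networks under a Sharp Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that grid-forming converters with constant modulation magnitude can synchronize from every initial state on a meshed network, with no communication and no common clock. The control is the hybrid angle control (HAC) of Tayyebi, Anta, and Dörfler, with the measured infinite bus replaced by a virtual bus that each converter computes from its own voltage and current. The model contains dc sources, dc links, and a linear, reciprocal, dissipative ac network with full electromagnetic dynamics, but no current limits. Let $\Theta$ be the spread of the dispatched voltage angles, and let $\Phi$ be the spread of the impedance angles of the reduced network, which is assumed connected. For $2\Theta+\Phi<\pi$ and consistent set-points, we prove global exponential stability under an explicit tuning of a virtual impedance, provided that the virtual bus is slow enough and the dc voltage gains are high enough. In islanded operation, one converter also runs a restart rule that is inactive near the dispatch. The constant $\pi$ is sharp: beyond it, there are four-converter rings on which no clock-free decentralized control is globally stabilizing. Last, we derive the droop characteristic and work out two examples.

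**Index Terms.** Grid-forming control, hybrid angle control, decentralized control, global synchronization.

## I. Introduction

A power system fed by converters has to regain synchronism after large disturbances, and it should do so without a communication layer. Two families of grid-forming controls address this task.

Angle-based schemes, such as *droop control* [2] and *matching control* [3], rotate a voltage of essentially fixed magnitude. Their basic network models are multistable on meshed graphs, since the angles can wind around a cycle and lock into a circulating power flow [4], [5]. *Dispatchable virtual oscillator control* (dVOC) avoids such states because its voltages may shrink toward zero. Its almost global certificates in [6], [7] assume a uniform ratio of resistance to reactance, and they bound the loading in terms of the algebraic connectivity. See [8] for the grid-connected case.

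*Hybrid angle control* (HAC) [1] suggests that a global guarantee need not cost the voltage magnitude. It adds a half-angle feedback to matching control and almost globally stabilizes one converter with constant modulation magnitude. However, the feedback uses the angle of the remote grid, and [1] leaves interconnected converters as an open problem. Later work treats converters attached to separate ac grids [9], a simplified two-converter system [10], and incremental passivity when the angle error is formed against a prescribed reference angle [11]. When the grid voltage cannot be measured, [12] resorts to a power-based approximation with a small-signal justification.

Here we solve the network problem for a variant of HAC that uses local measurements only. Each converter filters the voltage behind a deliberately oversized virtual impedance and treats the result as its infinite bus. This *virtual bus* may pass through zero, which lets the angles unwind while the modulation magnitudes stay constant. There are two main results.

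1. **Global stability (Theorem 2).** Consider any number of converters, modeled as in [1] and without current limits, on a connected, linear, reciprocal, dissipative network. Suppose that the set-points are consistent and that the spreads of the dispatch angles and of the reduced impedance angles satisfy $2\Theta+\Phi<\pi$. With an explicit choice of virtual impedances, a sufficiently slow virtual bus, and sufficiently high dc gains, the dispatch is globally exponentially stable and robust to small measurement errors. An islanded network also needs a restart rule at one converter.
2. **A matching limit (Theorem 3).** For spreads $\Theta<\pi$ and $\Phi<\pi/2$ with $2\Theta+\Phi>\pi$, there is a ring of four converters on which no clock-free decentralized control makes the dispatch globally attractive. This holds even for controls that vary the voltage magnitudes.

To our knowledge, Theorem 2 is the first global stability result for meshed networks of converters with constant modulation magnitude, local measurements, and no common clock. Unlike [1], [6], [7], it has no exceptional initial states. Unlike [6], [7], it admits heterogeneous lines, and weak connectivity affects the tuning but does not limit the loading. The required separation of time scales is not quantified.

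Several ingredients have precedents. The current error that drives the virtual bus is that of dVOC [6]. A filtered terminal voltage serves as the HAC reference in [10], and synchronization to a voltage behind a virtual impedance is known for phase-locked loops [16]. Global or almost global synchronization on the circle has been obtained with auxiliary planar variables [13], reshaped couplings [14], and hybrid couplings [15]. Those schemes exchange variables or measure pairwise angles, whereas a converter senses a single aggregate current. Our limiting dynamics resemble a phasor neural network [17], and our Lyapunov function is of the Lur'e type used for discontinuous neural networks in [18]. The weak-limit argument is in the spirit of [19].

Section II presents the model and the control, and Section III proves global stability. Section IV proves the impossibility result. Sections V and VI cover the droop behavior and two examples, and Section VII concludes.

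## II. Model Description

### A. Preliminaries and Notation

All quantities are in per unit. Balanced three-phase signals are complex numbers in a frame rotating at the nominal frequency $\omega_0>0$, and $j^2=-1$. For complex scalars or vectors, $\langle a,b\rangle:=\operatorname{Re}(\bar a^\top b)$, and $\|\cdot\|$ is the Euclidean norm. Products and inverses of vectors are componentwise, and $\mathbf 1$ is the vector of ones. The unit circle in $\mathbb C$ is $\mathbb S^1$. The principal argument takes values in $(-\pi,\pi]$, with $\operatorname{Arg}0:=0$. Signals with jumps are right-continuous.

### B. Modeling the Converters and the Network

Converter $k\in\{1,\dots,N\}$ has a constant modulation magnitude $\mu_k>0$ and a modulation angle $\theta_k$. It applies the voltage $u_k:=\mu_kv_{\mathrm{dc},k}e^{j\theta_k}$, delivers the ac current $i_k$, and draws the dc current $i_{\mathrm{net},k}:=\mu_k\langle e^{j\theta_k},i_k\rangle$. With the dc voltage error $\tilde v_k:=v_{\mathrm{dc},k}-v_{\mathrm r,k}$, the plant is

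$$
\begin{aligned}
\tau_k\dot i_{\mathrm{dc},k}&=i_{\mathrm r,k}-\kappa_k\tilde v_k-i_{\mathrm{dc},k},\\
c_k\dot v_{\mathrm{dc},k}&=i_{\mathrm{dc},k}-g_kv_{\mathrm{dc},k}-i_{\mathrm{net},k},\\
P\dot x&=-\hat Ax+Bu+bu_0,\qquad i=B^\top x .
\end{aligned}\tag{1}
$$

The first two equations are the dc source and dc link of [1], with $\tau_k,c_k,g_k,v_{\mathrm r,k}>0$ and control gain $\kappa_k>0$.

The complex vector $x$ collects the inductor currents and capacitor voltages of all filters, lines, and impedance loads. Here $\hat A:=A+j\omega_0P$, where $P,A,B,b$ are real, $P=P^\top\succ0$, and $A+A^\top\succ0$. In the *grid-connected* case, $u_0>0$ is the voltage of an infinite bus. In the *islanded* case, $b=0$ and $N\ge2$.

The reduced admittances are $Y:=B^\top\hat A^{-1}B$ and $Y_{k0}:=(B^\top\hat A^{-1}b)_k$. We assume reciprocity, $Y=Y^\top$. These assumptions hold for every network of lossy inductive branches and lossy shunt capacitors in which the sources connect to inductive branches. The circuit of [1] is an example.

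A *dispatch* is a vector of voltages $u_k^\star:=\mu_kv_{\mathrm r,k}e^{j\theta_k^\star}$. It determines $x^\star:=\hat A^{-1}(Bu^\star+bu_0)$, $i^\star:=B^\top x^\star$, and $p_k^\star+jq_k^\star:=u_k^\star\overline{i_k^\star}$. We put $u_0^\star:=u_0$ and $\theta_0^\star:=0$. The set-points are assumed to be consistent with the dispatch:

$$
y_k:=\frac{i_k^\star}{u_k^\star}=\frac{p_k^\star-jq_k^\star}{|u_k^\star|^2},\qquad i_{\mathrm r,k}:=g_kv_{\mathrm r,k}+\frac{p_k^\star}{v_{\mathrm r,k}} .\tag{2}
$$

### C. Virtual-Bus Hybrid Angle Control and Closed-Loop Dynamics

Each converter carries a virtual bus voltage $\hat v_k\in\mathbb C$ and runs

$$
\begin{aligned}
\dot\theta_k&=\eta_k\tilde v_k-\gamma_k\sin(\delta_k/2),\\
\dot{\hat v}_k&=\varepsilon\big(u_k-Z_k(i_k-y_ku_k)-\hat v_k+\nu_k\big).
\end{aligned}\tag{3}
$$

Here $\eta_k\ge0$ and $\gamma_k>0$ are the HAC gains, $\varepsilon>0$ is a bandwidth, and $Z_k\in\mathbb C$ is a virtual impedance. The measurable signal $\nu$ models measurement errors, and $\bar\nu:=\sup_t\|\nu(t)\|$.

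The relative angle $\delta_k\in[-\pi,\pi]$ is held between samples. At each sampling instant it is updated by

$$
\delta_k\leftarrow\operatorname{Arg}\big(e^{j\theta_k}\overline{\hat v_k}\big).\tag{4}
$$

The sampling instants of converter $k$ form an increasing, unbounded sequence of positive times. The first instant and all gaps are at most $2/\gamma_k$. The sequences of different converters are unrelated.

In the islanded case, converter 1 also performs a *check* every $T/\varepsilon$ time units, the first one in $(0,T/\varepsilon]$. At a check it applies the *restart rule*

$$
\text{if }|\hat v_1|<\tfrac12|u_1^\star|,\quad\text{then}\quad\hat v_1\leftarrow\tfrac12|u_1^\star|\,\hat v_1/|\hat v_1| ,\tag{5}
$$

where $\hat v_1/|\hat v_1|$ means $e^{j\theta_1}$ if $\hat v_1=0$. The grid-connected case has no checks.

Between these scheduled instants, the closed loop (1)–(5) is a smooth differential equation with a bounded input. Solutions are therefore unique, and Lemma 1 below shows that they exist for all $t\ge0$.

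**Remark 1 (Locality).** The control of converter $k$ is unchanged when its ac signals are rotated by a constant angle. The common frame thus serves only the analysis. The frequency of the converter differs from $\omega_0$ by at most $\gamma_k+\eta_k|\tilde v_k|$, and neither (4) nor (5) makes $u_k$ jump.

**Remark 2 (Discontinuity and asymmetry).** The update (4) yields a sampled version of the switching half-angle feedback in [1, Sec. V-A]. It is discontinuous, so the obstruction to continuous global stabilization [20] does not apply. Some asymmetry such as (5) is unavoidable in the islanded case. On a symmetric ring with identical controllers and schedules, a state in which each converter leads the previous one by $2\pi/N$ keeps this property forever.

## III. Closed-Loop Analysis

We first state the tuning condition and prove convergence for a relaxed system. We then transfer the result to (1)–(5).

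### A. Equilibria and Stability Condition

Let $\mathcal N:=\{1\}$ in the grid-connected case and $\mathcal N:=\mathbb S^1$ in the islanded case. In the coordinates $(e^{j\theta},i_{\mathrm{dc}},v_{\mathrm{dc}},x,\hat v,\delta)$, the desired set is

$$
\Omega^\star:=\big\{(ne^{j\theta^\star},\,i_{\mathrm r},\,v_{\mathrm r},\,nx^\star,\,nu^\star,\,0):n\in\mathcal N\big\}.
$$

By (2), its points are equilibria when $\nu=0$. We write $D(t)$ for the Euclidean distance from the state to $\Omega^\star$.

Fix an angle $\chi$. For $1\le k\le N$ and $0\le l\le N$, set $\Lambda_{kl}:=-e^{j\chi}Y_{kl}u_k^\star u_l^\star$. No conjugate appears, so reciprocity gives $\Lambda_{kl}=\Lambda_{lk}$ for $k,l\ge1$. For $w\in\mathbb C^N$ and $w_0:=1$, define

$$
\mathcal L_k(w):=\sum_{l=0}^N\Lambda_{kl}(w_k-w_l),\qquad
\mathcal E(w):=\sum_{0\le l<k\le N}\operatorname{Re}\Lambda_{kl}\,|w_k-w_l|^2 .
$$

The map $\mathcal L$ is affine. Pairing the terms $(k,l)$ and $(l,k)$ shows that, for $n\in\mathcal N$,

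$$
\mathcal L(n\mathbf 1)=0,\qquad\langle w-n\mathbf 1,\mathcal L(w)\rangle=\mathcal E(w).\tag{6}
$$

In the islanded case we also have $\sum_k\mathcal L_k(w)=0$.

Let $\lambda$ be the largest number such that, for all $w\in\mathbb C^N$,

$$
\begin{aligned}
\mathcal E(w)&\ge\tfrac\lambda2\|w-\mathbf 1\|^2&&\text{(grid-connected)},\\
\mathcal E(w)&\ge\lambda\max_{1\le l\le N}\|w-w_l\mathbf 1\|^2&&\text{(islanded)}.
\end{aligned}\tag{7}
$$

Thus $\lambda$ is computed from the smallest eigenvalues of grounded Laplacians with weights $\operatorname{Re}\Lambda_{kl}$. The stability condition is

$$
\lambda>0,\qquad\arg Z_k=\chi+2\theta_k^\star,\qquad\alpha_k:=\frac{|u_k^\star|^2}{|Z_k|}<\lambda\quad\text{for all }k.\tag{8}
$$

Only $\lambda>0$ restricts the plant. The other two requirements are met by choosing $Z_k$.

**Proposition 1 (Angle condition).** *Consider the graph whose nodes are the converters and the infinite bus, if present, and whose edges are the pairs $k\ne l$ with $Y_{kl}\neq0$. Assume that it is connected, and write $-Y_{kl}=|Y_{kl}|e^{-j\psi_{kl}}$ on its edges. Suppose that the node angles $\theta_k^\star$ lie in an interval of length $\Theta$, that the impedance angles $\psi_{kl}$ lie in an interval of length $\Phi$, and that*

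$$
2\Theta+\Phi<\pi.\tag{9}
$$

*Then $\lambda>0$ for $\chi:=\psi_{\mathrm c}-2\theta_{\mathrm c}$, where $\theta_{\mathrm c}$ and $\psi_{\mathrm c}$ are the midpoints of the two intervals.*

*Proof.* On an edge, the argument of $\Lambda_{kl}$ is $(\theta_k^\star-\theta_{\mathrm c})+(\theta_l^\star-\theta_{\mathrm c})-(\psi_{kl}-\psi_{\mathrm c})$. Hence $\operatorname{Re}\Lambda_{kl}\ge\cos(\Theta+\Phi/2)|\Lambda_{kl}|>0$. Every grounded Laplacian of a connected graph with positive weights is positive definite. ∎

Condition (8) is assumed for the rest of this section. The letter $C$ denotes positive constants that may depend on the plant, the dispatch, $Z$, $\gamma$, and $\eta$, but not on the gains $\kappa_k$, on $\varepsilon$, or on $T$. The same convention applies to $O(\cdot)$. The letter $K$ denotes constants that may also depend on the $\kappa_k$, $\varepsilon$, and $T$. No constant depends on the solution, the schedules, or $\nu$.

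### B. Relaxed Dynamics

With $U:=\operatorname{diag}(u^\star)$, introduce

$$
w_k:=e^{j(\theta_k-\theta_k^\star)},\quad\zeta_k:=\frac{\hat v_k}{u_k^\star},\quad\sigma_k:=\frac{\tilde v_k}{v_{\mathrm r,k}},\quad\tilde x:=x-\hat A^{-1}(BUw+bu_0).
$$

Then $u_k=u_k^\star(1+\sigma_k)w_k$ and

$$
i_k-y_ku_k=\sum_{l=0}^NY_{kl}u_l^\star(w_l-w_k)+(B^\top\tilde x)_k-i_k^\star\sigma_kw_k.\tag{10}
$$

Condition (8) gives $Z_k=e^{j\chi}(u_k^\star)^2/\alpha_k$. Therefore, between restarts,

$$
\dot\zeta=\varepsilon\big(w-\zeta-\alpha^{-1}\mathcal L(w)+d\big),\qquad P\dot x=-\hat A\tilde x+BU(\sigma w),\tag{11}
$$

where $d_k:=(1+Z_ky_k)\sigma_kw_k+\big(\nu_k-Z_k(B^\top\tilde x)_k\big)/u_k^\star$.

For small $\varepsilon$, the phasor $w_k$ follows the direction of $\zeta_k$. Near $\zeta_k=0$ it cannot do so, and we know only that its average lies in the unit disc. This leads to the *relaxed system* in the slow time $s=\varepsilon t$:

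$$
\zeta'=w-\zeta-\alpha^{-1}\mathcal L(w)+d,\qquad|w_k|\le1,\qquad|\zeta_k|w_k=\zeta_k.\tag{12}
$$

A solution consists of an absolutely continuous $\zeta$ and a measurable $w$ that satisfy (12) almost everywhere (a.e.). Uniqueness is not needed.

Define

$$
S:=\sum_k\alpha_k\zeta_k,\qquad W(\zeta):=\sum_k\alpha_k|\zeta_k|-\max_{n\in\mathcal N}\langle n,S\rangle\ \ge0.
$$

Let $n=n(\zeta)$ be the maximizer, with $n:=1$ if $S=0$.

**Proposition 2 (Dissipation).** *Let $c_0:=(\lambda-\max_k\alpha_k)/2>0$. Along any solution of (12),*

$$
W'\le-W-c_0\|w-n\mathbf 1\|^2+\langle w-n\mathbf 1,\alpha d\rangle.\tag{13}
$$

*This holds a.e. in the grid-connected case, and a.e. on $\{s:\zeta(s)\ne0\}$ in the islanded case.*

*Proof.* The derivative of an absolutely continuous function vanishes a.e. on its zero set. Hence $|\zeta_k|'=\langle w_k,\zeta_k'\rangle$ a.e., including on $\{\zeta_k=0\}$. For the same reason, the maximum in $W$ has derivative $\langle n,S'\rangle$ a.e. Using (6) and $\langle w_k,\zeta_k\rangle=|\zeta_k|$, we obtain

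$$
W'=\langle w-n\mathbf 1,\alpha\zeta'\rangle=-W+\sum_k\alpha_k\langle w_k-n,w_k\rangle-\mathcal E(w)+\langle w-n\mathbf 1,\alpha d\rangle .
$$

Since $|w_k|\le1=|n|$, we have $\langle w_k-n,w_k\rangle\le\frac12|w_k-n|^2$. It remains to show that $\mathcal E(w)\ge\frac\lambda2\|w-n\mathbf 1\|^2$. In the grid-connected case, this is (7).

In the islanded case with $\zeta\neq0$, consider the convex weights $\pi_l:=\alpha_l|\zeta_l|/\sum_k\alpha_k|\zeta_k|$. Then $|w_l|=1$ whenever $\pi_l>0$, and $\sum_l\pi_lw_l=an$ for some $a\in[0,1]$. Thus

$$
\sum_l\pi_l|w_k-w_l|^2=|w_k|^2+1-2a\langle n,w_k\rangle\ge\tfrac12|w_k-n|^2 .
$$

Indeed, the difference between the last two expressions is $\frac12(|w_k|^2+1)-(2a-1)\langle n,w_k\rangle\ge0$. Summing over $k$ and applying (7) for each $l$ completes the proof. ∎

Put

$$
z(\zeta):=\min_{n\in\mathcal N}\|\zeta-n\mathbf 1\|,\qquad\operatorname{osc}\zeta:=\max_{k,l}|\zeta_k-\zeta_l|,\qquad\alpha_\Sigma:=\sum_k\alpha_k .
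$$

**Theorem 1 (Convergence of the relaxed system).** *For each $M>0$, there are $C_1,W_0>0$ such that every solution of (12) with $d=0$ and $\|\zeta(0)\|\le M$ has the following properties on its interval of definition.*

1. *In the grid-connected case, $z(s)\le C_1e^{-s/2}$.*
2. *In the islanded case, $\operatorname{osc}\zeta(s)\le C_1e^{-s/2}$. If also $W(0)\le W_0$ and $|S(0)|\ge\alpha_1/4$, then $z(s)\le C_1e^{-s/2}$.*

*Proof.* Let $h:=\|w-n\mathbf 1\|$, except that $h:=0$ on $\{\zeta=0\}$ in the islanded case. On that set, $W=W'=0$ and $\zeta'=0$ a.e. Hence $W'\le-W-c_0h^2$ a.e., which gives $\int_0^se^rh(r)^2\,dr\le W(0)/c_0$. By the Cauchy–Schwarz inequality,

$$
\int_0^se^{-(s-r)}h(r)\,dr\le e^{-s/2}\sqrt{W(0)/c_0}.\tag{14}
$$

In the grid-connected case, (6) and (12) give $(\zeta-\mathbf 1)'=-(\zeta-\mathbf 1)+O(h)$. In the islanded case, they give $(\zeta_k-\zeta_l)'=-(\zeta_k-\zeta_l)+O(h)$. Together with (14), this proves statement 1 and the first part of statement 2.

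For the last claim, use $\sum_k\mathcal L_k=0$. As long as $S\ne0$, we have $|S|'=\alpha_\Sigma-|S|+O(h)$, and so

$$
\big|\,|S(s)|-(1-e^{-s})\alpha_\Sigma-e^{-s}|S(0)|\,\big|\le Ce^{-s/2}\sqrt{W(0)} .
$$

Choose $W_0$ with $C\sqrt{W_0}\le\alpha_1/8$. Then $|S|\ge\alpha_1/8$, so $S$ never vanishes and the estimate holds throughout. Since $S/\alpha_\Sigma$ is a convex combination of the $\zeta_k$, we have $|\zeta_k-n|\le\operatorname{osc}\zeta+\big||S|/\alpha_\Sigma-1\big|$. The claim follows. ∎

### C. Stability Analysis

We return to the closed loop. The proof has three steps: bounds that are uniform in the gains, approximation by the relaxed system, and local stability on a neighborhood of fixed size.

Fix $\rho>0$ such that $A+A^\top\succeq2\rho P$ and $\rho\le\min_k\{1/\tau_k,\ g_k/c_k,\ \gamma_k/\pi\}$. Let

$$
\kappa:=\min_k\kappa_k,\qquad\beta:=\varepsilon+\kappa^{-1/2}.
$$

We assume throughout that $\kappa\ge1$, $\varepsilon\le\rho$, and $\bar\nu\le1$. Define the tracking and dc errors

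$$
\varphi_k:=\operatorname{Arg}(w_k\bar\zeta_k),\qquad\iota_k:=i_{\mathrm{dc},k}-g_kv_{\mathrm r,k}-i_{\mathrm{net},k},\qquad\xi_k:=(\tilde v_k,\ \iota_k/\sqrt{\kappa_k}),
$$

and the total fast error $f:=\|\varphi\|+\|\delta\|+\|\xi\|+\|\tilde x\|$. In these terms, (4) reads $\delta_k\leftarrow\varphi_k$.

The next two lemmas are proved in the Appendix.

**Lemma 1 (A priori bounds).** *Every solution exists for all $t\ge0$ and satisfies*

$$
K^{-1}D\le z+f\le KD,\qquad\|\dot\zeta\|\le C\varepsilon(z+f+\bar\nu)\ \text{ a.e.},\tag{15}
$$

$$
\|x(t)\|+\|\zeta(t)\|+\|\xi(t)\|\le C+Ke^{-\varepsilon t/4}(1+D(0)).\tag{16}
$$

Fix $M\ge C+1$, with $C$ from (16). Take it so large that $z+\|\tilde x\|\le1/4$ implies $\|x\|,\|\zeta\|\le M$.

**Lemma 2 (Fast errors).** *Suppose that $\|x\|,\|\zeta\|\le M$ on an interval starting at $t_0$. Write $E(t):=e^{-\rho(t-t_0)}$ and $\mathcal Gh(t):=\int_{t_0}^te^{-\rho(t-r)}h(r)\,dr$. On this interval,*

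$$
\|\xi\|\le CE\,\|\xi(t_0)\|+C\kappa^{-1/2}\,\mathcal G(z+f),\tag{17}
$$

$$
\|\tilde x\|\le CE\,\|\tilde x(t_0)\|+C\,\mathcal G(\|\delta\|+\|\xi\|).\tag{18}
$$

*If no restart occurs in the interval after $t_0$, then*

$$
|\zeta_k||\varphi_k|\le CE\,f(t_0)+C\,\mathcal G(\|\dot\zeta\|+\|\xi\|).\tag{19}
$$

*If moreover $z\le1/4$ on the interval, then (19) also holds with $\|\varphi\|+\|\delta\|$ on the left.*

The half-angle feedback enters through (19). The proof uses $\sin(|\varphi|/2)\ge|\varphi|/\pi$ on all of $[-\pi,\pi]$, a bound that has no analogue for $\sin\varphi$.

By (16), the norms of $x$, $\zeta$, and $\xi$ are eventually at most $M$. Applying (17) for a further time $\rho^{-1}\log\kappa$ gives a time

$$
t_{\mathrm s}\le K+\tfrac4\varepsilon\log(1+D(0))\tag{20}
$$

such that, for $t\ge t_{\mathrm s}$,

$$
\|x\|,\|\zeta\|\le M,\qquad\|\xi\|\le C\kappa^{-1/2},\qquad z+f\le C,\qquad\|\dot\zeta\|\le C\varepsilon.\tag{21}
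$$

**Proposition 3 (Approximation).** *For all $T,\Delta>0$, there is $\beta_1>0$ with the following property. Let $\beta+\bar\nu\le\beta_1$ and $t_0\ge t_{\mathrm s}$, and suppose that no restart occurs in $(t_0,t_0+T/\varepsilon)$. Then (12) with $d=0$ has a solution $\zeta^\circ$ on $[0,T]$ such that $\|\zeta^\circ(0)\|\le M$ and*

$$
\|\zeta(t_0+s/\varepsilon)-\zeta^\circ(s)\|\le\Delta\qquad\text{for }0\le s<T.
$$

*Proof.* Suppose not, and take a sequence of counterexamples with $\beta+\bar\nu\to0$. Regard their signals as functions of $s\in[0,T)$. By (21), the functions $\zeta$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\zeta\to\zeta^\circ$ uniformly and $w\rightharpoonup w^\circ$ weakly in $L^2$. The unit disc is closed and convex, so $|w_k^\circ|\le1$ a.e.

Integrating the network equation in (11) gives

$$
\hat A\int_0^s\tilde x\,dr=BU\int_0^s\sigma w\,dr-\varepsilon P\big(x(s)-x(0)\big).
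$$

The right side tends to zero by (21). Since $\sigma$ and $\nu$ tend to zero uniformly, $\int_0^sd\,dr\to0$ for every $s$. As $\mathcal L$ is affine, we can pass to the limit in the integral form of the first equation of (11). Thus $(\zeta^\circ,w^\circ)$ satisfies the differential equation in (12) with $d=0$.

Finally, (19) and (21) give

$$
\big||\zeta_k|w_k-\zeta_k\big|\le|\zeta_k||\varphi_k|\le C\big(e^{-\rho s/\varepsilon}+\beta\big),
$$

which tends to zero in $L^2$. Because $|\zeta_k|$ converges uniformly, $|\zeta_k|w_k\rightharpoonup|\zeta_k^\circ|w_k^\circ$. Hence $|\zeta_k^\circ|w_k^\circ=\zeta_k^\circ$ a.e. So $\zeta^\circ$ solves (12) and approximates the counterexamples uniformly, a contradiction. ∎

This argument does not assume that the network is in quasi-steady state. The angles may move on the electromagnetic time scale, and only the average of $\tilde x$ has to be small.

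**Proposition 4 (Local stability).** *There are $C_0\ge1$ and $\beta_0>0$, independent of the $\kappa_k$, $\varepsilon$, and $T$, with the following property. Let $\beta\le\beta_0$, and suppose that $z(t_0)+f(t_0)\le r$ for some $r>0$ with $C_0(r+\bar\nu)<1/4$. Then no restart occurs after $t_0$, and*

$$
z(t)+f(t)\le C_0\big(re^{-\varepsilon(t-t_0)/4}+\bar\nu\big)\qquad\text{for }t\ge t_0.\tag{22}
$$

*Proof.* Let $[t_0,t_1)$ be the maximal interval on which $z+\|\tilde x\|<1/4$. On it, $3/4<|\zeta_k|<5/4$. Hence (5) is inactive, also at $t_1$ if $t_1$ is finite, and Lemma 2 applies.

*Slow error.* Put $\hat w_k:=\zeta_k/|\zeta_k|$. Since $|w_k-\hat w_k|\le|\varphi_k|$, the pair $(\zeta,\hat w)$ solves (12) with a disturbance of size $O(f+\bar\nu)$. Moreover,

$$
W=\tfrac12\sum_k\alpha_k|\zeta_k||\hat w_k-n|^2,
$$

and $n$ minimizes this expression over $\mathcal N$. It follows that $\sqrt W$ is comparable to $\|\hat w-n\mathbf 1\|$, and that $z$ is comparable to $\sqrt W+\sum_k\big||\zeta_k|-1\big|$. In slow time, (13) and (12) give

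$$
W'\le-W+C\sqrt W(f+\bar\nu),\qquad|\zeta_k|'=1-|\zeta_k|+O\big(\sqrt W+f+\bar\nu\big).
$$

Solving first for $\sqrt W$ and then for $|\zeta_k|$ yields

$$
z(t)\le Ce^{-\varepsilon(t-t_0)/2}z(t_0)+C\varepsilon\int_{t_0}^te^{-\varepsilon(t-t')/2}\big(f(t')+\bar\nu\big)\,dt'.\tag{23}
$$

*Small gain.* Let $m(t):=re^{-\varepsilon(t-t_0)/4}+\bar\nu$. Fix $t_2\in(t_0,t_1)$ and write $[h]:=\sup_{[t_0,t_2]}\|h\|/m$. For $t'\le t$ we have $m(t')\le e^{\varepsilon(t-t')/4}m(t)$. Since $\varepsilon\le\rho$, this implies $[\mathcal Gh]\le C[h]$. The estimates (23), (17), (19) with (15), and (18) now give, in this order,

$$
\begin{aligned}
[z]&\le C(1+[f]),\\
[\xi]&\le C+C\kappa^{-1/2}(1+[f]),\\
[\varphi]+[\delta]&\le C+C[\xi]+C\varepsilon(1+[f]),\\
[\tilde x]&\le C+C([\delta]+[\xi]).
\end{aligned}
$$

Hence $[f]\le C+C\beta[f]$. For $\beta_0$ small enough, we obtain $[z]+[f]\le C_0$ with $C_0\ge1$ independent of $t_2$. This is (22) on $[t_0,t_1)$.

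If $t_1$ were finite, $z+\|\tilde x\|$ would be continuous at $t_1$ and at most $C_0(r+\bar\nu)<1/4$ there. This contradicts maximality. ∎

We can now prove the main result.

**Theorem 2 (Main result: global exponential stability).** *Consider the closed loop (1)–(5), grid-connected or islanded, with any gains $\gamma_k>0$ and $\eta_k\ge0$. Assume (8), which can be met by the choice of $Z$ under the hypotheses of Proposition 1. Then there is $T_0$ such that, for each $T\ge T_0$, there are $\kappa_0,\varepsilon_0,\nu_0>0$ with the following property. If $\kappa_k\ge\kappa_0$ for all $k$ and $0<\varepsilon\le\varepsilon_0$, then there is $K$ such that*

$$
D(t)\le K\big(e^{-\varepsilon t/4}D(0)+\bar\nu\big)\qquad\text{for all }t\ge0,\tag{24}
$$

*for every initial state, all admissible schedules, and every $\nu$ with $\bar\nu\le\nu_0$. Only finitely many restarts occur. In the grid-connected case, $T$ is not a control parameter and one may take $T=T_0$.*

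*Proof.* *Step 1: choice of constants.* Let $r_0:=1/(16C_0)$, and take $C_1$ and $W_0$ from Theorem 1. Choose $\Delta>0$ and then $T_0\ge2$ so that

$$
2\Delta\le r_0,\qquad8\alpha_\Sigma\Delta\le W_0,\qquad16\alpha_\Sigma\Delta\le\alpha_1,\qquad C_1e^{-(T_0-2)/2}\le\Delta .
$$

Fix $T\ge T_0$. Take $\beta$ and $\bar\nu$ so small that Proposition 3 applies with $(T,\Delta)$, that $\beta\le\beta_0$, and that $\bar\nu\le r_0$. One more bound on $\beta$ is imposed in Step 3.

*Step 2: the slow error becomes small.* We claim that there is $t_{\mathrm b}\in[t_{\mathrm s},t_{\mathrm s}+2T/\varepsilon]$, with no restart in $(t_{\mathrm b},t_{\mathrm b}+T/\varepsilon)$, such that

$$
z(t_{\mathrm b}+s/\varepsilon)\le2\Delta\le r_0\qquad\text{for }T-2\le s<T.\tag{25}
$$

In the grid-connected case, this follows from Proposition 3 and Theorem 1 with $t_{\mathrm b}:=t_{\mathrm s}$.

In the islanded case, let $t_{\mathrm a}$ be the first check at or after $t_{\mathrm s}$, and let $t_{\mathrm b}$ be the next one. Proposition 3 and Theorem 1 on $[t_{\mathrm a},t_{\mathrm b})$ give $\operatorname{osc}\zeta(t_{\mathrm b}^-)\le3\Delta$.

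After the check, $|\zeta_1(t_{\mathrm b})|\ge1/2$. Let $n_1$ be the direction of $\zeta_1(t_{\mathrm b})$. Rule (5) acts radially, so $\zeta_1(t_{\mathrm b}^-)$ lies on the ray $\mathbb R_{\ge0}n_1$. Hence every $\zeta_k(t_{\mathrm b})$ is within $3\Delta$ of this ray.

Apply Proposition 3 again, starting at $t_{\mathrm b}$. Every component of $\zeta^\circ(0)$ is within $4\Delta$ of the ray, and $\langle n_1,\zeta_1^\circ(0)\rangle\ge1/2-\Delta$. Therefore

$$
\begin{aligned}
W(\zeta^\circ(0))&\le\sum_k\alpha_k\big(|\zeta_k^\circ(0)|-\langle n_1,\zeta_k^\circ(0)\rangle\big)\le8\alpha_\Sigma\Delta\le W_0,\\
|S^\circ(0)|&\ge\langle n_1,S^\circ(0)\rangle\ge\alpha_1/2-4\alpha_\Sigma\Delta\ge\alpha_1/4 .
\end{aligned}
$$

The last statement of Theorem 1 now gives (25).

*Step 3: the fast error becomes small.* Put $t_0:=t_{\mathrm b}+(T-2)/\varepsilon$ and $t_{\mathrm e}:=t_0+1/\varepsilon$. On $[t_0,t_{\mathrm e}]$ we have $z\le1/4$. Lemma 2 and (21) give

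$$
\|\varphi\|+\|\delta\|\le C\big(e^{-\rho(t-t_0)}+\beta\big),\qquad\|\tilde x\|\le C\big(e^{-\rho(t-t_0)/2}+\beta\big).
$$

Since $e^{-\rho/(2\varepsilon)}\le C\varepsilon$, it follows that $f(t_{\mathrm e})\le C\beta$. We require $C\beta\le r_0$. Then Proposition 4 applies at $t_{\mathrm e}$ with $r=2r_0$, because $3C_0r_0<1/4$. In particular, no restart occurs after $t_{\mathrm e}$.

*Step 4: the estimate (24).* If $z(0)+f(0)\le r_0$, apply Proposition 4 at time zero, let $r$ decrease to $z(0)+f(0)$, and use (15).

Otherwise, $D(0)\ge1/K$ by (15), and (20) gives $e^{\varepsilon t_{\mathrm e}/4}\le KD(0)$. For $t\le t_{\mathrm e}$ we then have $1\le Ke^{-\varepsilon t/4}D(0)$, so (24) follows from (15) and (16). For $t\ge t_{\mathrm e}$, it follows from (15) and (22). ∎

**Remark 3 (Interpretation).** The magnitude $|Z_k|$ has only a lower bound, so a lower estimate of $\lambda$ suffices to choose it. The resistances must be positive, but they may be arbitrarily small, and the ratio $\gamma_k/\eta_k$ is free. These parameters do affect $\kappa_0$ and $\varepsilon_0$, for which the compactness argument in Proposition 3 gives no values. By (21), $|u_k|=|u_k^\star|+O(\kappa^{-1/2})$ from $t_{\mathrm s}$ on, even while a virtual bus passes through zero.

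## IV. A Limit of Decentralized Control

We now show that the constant $\pi$ in (9) cannot be raised by any other control with the same information.

**Definition 1 (Clock-free decentralized control).** A *decentralized control* assigns to each converter the set of terminal trajectories $(u_k,i_k)$ on $[0,\infty)$, in the stationary frame, that it can exhibit for some internal initial condition. The closed-loop solutions are the network trajectories whose terminal pairs lie in these sets. The control is *clock-free* if each set is invariant under forward time shifts.

This definition covers all time-invariant local controllers. They may be dynamic or hybrid, may vary the voltage magnitude, and may be designed with full knowledge of the network.

**Theorem 3 (Sharpness of the angle condition).** *Let $0<\Theta<\pi$ and $0\le\Phi<\pi/2$ satisfy $2\Theta+\Phi>\pi$. There is an islanded ring of four resistive-inductive branches with impedance angle spread $\Phi$, and a dispatch with angle spread $\Theta$, with the following property. Every clock-free decentralized control that admits the dispatch as a solution also admits a solution that stays at a constant positive distance from the set of rotations of the dispatch.*

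*Proof.* Let $\Gamma:=\Theta+\Phi/2$, so that $\cos\Gamma<0$. Take $u^\star:=(1,1,e^{j\Theta},e^{j\Theta})$ and the branch admittances

$$
-Y_{23}=-Y_{41}=e^{-j\pi/4},\quad-Y_{12}=|\cos\Gamma|e^{-j(\pi/4+\Phi/2)},\quad-Y_{34}=|\cos\Gamma|e^{-j(\pi/4-\Phi/2)} .
$$

All impedance angles lie in $(0,\pi/2)$, so each branch is a positive resistance in series with a positive inductance. With $\chi:=\pi/4-\Theta$,

$$
\Lambda_{23}=\Lambda_{41}=1,\qquad\Lambda_{12}=|\cos\Gamma|e^{-j\Gamma},\qquad\Lambda_{34}=|\cos\Gamma|e^{j\Gamma}.
$$

For $w:=(1,-1,e^{-2j\Gamma},-e^{-2j\Gamma})$, substitution gives

$$
\mathcal L(w)=2e^{-j\Gamma}\big(|\cos\Gamma|+\cos\Gamma\big)\,(1,-1,1,-1)=0 .
$$

By (10), the voltages $w_ku_k^\star$ therefore draw the steady-state currents $w_ki_k^\star$.

In the stationary frame, the terminal pair of converter $k$ is $w_k(u_k^\star,i_k^\star)e^{j\omega_0t}$. Since $|w_k|=1$, this is a forward time shift of its terminal pair at the dispatch. The second steady state is thus a closed-loop solution. It is not a rotation of the dispatch, because $w_2=-w_1$. ∎

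**Remark 4 (Scope).** In the second steady state, every converter sees exactly its dispatched voltage magnitude, active power, and reactive power. For uniform impedance angles, Theorems 2 and 3 place the threshold at a dispatch spread of $90^\circ$. This is a worst-case statement: a particular network may have $\lambda>0$ at larger spreads. Theorem 3 does not exclude almost global stability, and the case $2\Theta+\Phi=\pi$ is not decided here.

## V. Implementation and Droop Behavior

Converter $k$ measures $v_{\mathrm{dc},k}$ and $i_k$, and it knows $u_k$ from its own modulation. Along with the usual set-points $p_k^\star$, $q_k^\star$, and $|u_k^\star|$, it receives the constant $Z_k$, which is computed from the dispatch by (8).

To describe off-nominal operation, we drop the index $k$ and write $p+jq:=u\bar i$. Define the rotated power errors by

$$
\tilde q+j\tilde p:=e^{j\arg Z}\Big(\frac{|u^\star|^2}{|u|^2}(p-jq)-(p^\star-jq^\star)\Big).
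$$

For $\arg Z=\pi/2$ and $|u|=|u^\star|$, these are $\tilde p=p-p^\star$ and $\tilde q=q-q^\star$.

**Proposition 5 (Droop characteristic).** *Consider a steady state with $\nu=0$ in which $v_{\mathrm{dc}}>0$ and $\delta$ are constant, and $u$, $i$, and $\hat v\neq0$ rotate at the frequency $\omega_0+\omega$. Then $\gamma\sin(\delta/2)=\eta\tilde v-\omega$ and*

$$
\arctan(\omega/\varepsilon)-\delta\equiv\operatorname{Arg}(\alpha-\tilde q-j\tilde p)\pmod{2\pi}.
$$

*To first order about the dispatch,*

$$
\omega=\frac{\varepsilon}{\gamma+2\varepsilon}\Big(2\eta\tilde v-\frac\gamma\alpha\,\tilde p\Big).\tag{26}
$$

*Proof.* The first relation is the angle equation in (3). The filter equation gives $(1+j\omega/\varepsilon)\hat v/u=1-(\tilde q+j\tilde p)/\alpha$. Taking arguments and using $\arg(\hat v/u)=-\delta$ gives the second relation. Their linearizations are $\gamma\delta/2=\eta\tilde v-\omega$ and $\omega/\varepsilon-\delta=-\tilde p/\alpha$. Eliminating $\delta$ yields (26). ∎

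**Remark 5 (Power sharing).** All converters obey (26), including the one that runs the restart rule, so none acts as a slack bus. For $\eta_k=0$ and equal $\gamma_k$, the errors $\tilde p_k$ are shared to first order in proportion to $\alpha_k$. Condition (8) leaves the ratios of the $\alpha_k$ free. For small $\varepsilon$, the droop slope is approximately $\varepsilon|Z_k|/|u_k^\star|^2$, so a large virtual impedance does not force a steep droop.

## VI. Examples

### A. One Converter and an Infinite Bus

Consider the circuit of [1] with any dispatch. Choose $\chi$ so that $\Lambda_{10}>0$. Then $\lambda=2\Lambda_{10}$, and the magnitude condition in (8) becomes

$$
|Z_1|>\frac{|u_1^\star|}{2u_0|Y_{10}|}.
$$

At equal voltage magnitudes, the virtual impedance must exceed half the transfer impedance. For small $\varepsilon$ and large $\kappa$, Theorem 2 then gives global exponential stability without a measurement of the infinite bus.

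The bound is exact for the relaxed system. If $\alpha_1\ge\lambda$, then $w=-1$, $\zeta=\lambda/\alpha_1-1$ is a second equilibrium of (12) with $d=0$.

### B. Unwinding a Ring

Consider $N\ge5$ converters on an islanded ring of identical branches with impedance $z_\ell$. Let $u^\star=\mathbf 1$, $\chi=\arg z_\ell$, and $\alpha_k=\alpha$. All weights equal $1/|z_\ell|$, and

$$
\lambda=\frac{4\sin^2(\pi/(2N))}{|z_\ell|}.
$$

The twisted state $w_k=e^{2\pi jk/N}$ satisfies $\mathcal L(w)=\lambda_2w$, with $\lambda_2=4\sin^2(\pi/N)/|z_\ell|$. In this state, $\tilde p_k=0$ and $\tilde q_k=\lambda_2$. A control that responds only to $\tilde p_k$ does not leave it, and it is stable in the Kuramoto model [4].

The virtual bus also responds to $\tilde q_k$. It is driven toward $(1-\lambda_2/\alpha)w_k$, which points opposite to $w_k$ because $\alpha<\lambda<\lambda_2$. The twisted state is therefore not an equilibrium of (12). It becomes one for $\alpha\ge\lambda_2$. Since $\lambda_2<4\lambda$, the bound on $|Z_k|$ in (8) is tight within a factor of four for the relaxed system on these rings.

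## VII. Summary and Outlook

Replacing the infinite bus in HAC by a locally computed virtual bus yields global exponential stability of meshed converter networks at constant modulation magnitude. The result holds on linear, reciprocal, dissipative networks with consistent set-points, under condition (8), with a slow virtual bus and high dc gains, and with one restart rule in islanded operation. On connected networks, (8) can be met whenever $2\Theta+\Phi<\pi$. No clock-free decentralized control can give a global guarantee under a larger bound of this form.

Three questions remain open: explicit values of $\kappa_0$ and $\varepsilon_0$, the inclusion of ac and dc current limits, and the behavior under large set-point errors. Current limits matter because currents can be large while the angles unwind.

## Appendix: Proof of Technical Results

*Proof of Lemma 1.* For $n\in\mathbb S^1$ and $\zeta_k\ne0$, we have $\big|\zeta_k/|\zeta_k|-n\big|\le2|\zeta_k-n|$. Hence

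$$
|w_k-n|\le|\varphi_k|+2|\zeta_k-n|,\qquad|\varphi_k|\le\tfrac\pi2\big(|w_k-n|+2|\zeta_k-n|\big),
$$

and both bounds also hold for $\zeta_k=0$. For $n\in\mathcal N$,

$$
\begin{aligned}
x-nx^\star&=\tilde x+\hat A^{-1}BU(w-n\mathbf 1),\\
i_{\mathrm{net},k}-p_k^\star/v_{\mathrm r,k}&=\mu_k\langle e^{j\theta_k},i_k-ni_k^\star\rangle+\mu_k\langle e^{j\theta_k}-ne^{j\theta_k^\star},ni_k^\star\rangle,\\
i_{\mathrm{dc},k}-i_{\mathrm r,k}&=\iota_k+i_{\mathrm{net},k}-p_k^\star/v_{\mathrm r,k}.
\end{aligned}
$$

Taking $n$ to be the minimizer in $D$ gives $z+f\le KD$. Taking $n$ to be the minimizer in $z$ gives $D\le K(z+f)$, together with

$$
\|w-n\mathbf 1\|+|i_{\mathrm{net},k}-p_k^\star/v_{\mathrm r,k}|\le C(z+f).\tag{27}
$$

The bound on $\dot\zeta$ in (15) follows from (6), (11), and (27).

Next, let $\tilde i_k:=i_{\mathrm{dc},k}-i_{\mathrm r,k}$. With the weights used in [1], define

$$
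H:=\tfrac12\langle x,Px\rangle+\tfrac12\sum_k\Big(c_k\tilde v_k^2+\frac{\tau_k}{\kappa_k}\tilde i_k^2\Big).
$$

The conversion is lossless, so $\langle x,Bu\rangle=\sum_kv_{\mathrm{dc},k}i_{\mathrm{net},k}$. Therefore

$$
\dot H=-\langle x,Ax\rangle-\sum_k\Big(g_k\tilde v_k^2+\frac{\tilde i_k^2}{\kappa_k}\Big)+\sum_k\Big(v_{\mathrm r,k}i_{\mathrm{net},k}+\frac{p_k^\star\tilde v_k}{v_{\mathrm r,k}}\Big)+\langle x,bu_0\rangle\le-2\rho H+C\sqrt H .
$$

Thus $\sqrt{H(t)}\le e^{-\rho t}\sqrt{H(0)}+C$. Since $\kappa\ge1$, we also have $\|x\|+\|\xi\|\le C(1+\sqrt H)$.

The function $h_k:=\max\{|\zeta_k|,1/2\}$ does not jump at restarts. By (11), it satisfies

$$
\dot h_k\le\varepsilon\big(-h_k+C+Ce^{-\rho t}\sqrt{H(0)}\big)\quad\text{a.e.}
$$

Since $\varepsilon\le\rho$, this gives $h_k(t)\le C+Ce^{-\varepsilon t/4}\big(h_k(0)+\sqrt{H(0)}\big)$. These bounds exclude finite escape times and prove (16). ∎

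*Proof of Lemma 2.* *The dc error.* By (1) and (2),

$$
c_k\dot{\tilde v}_k=\iota_k-g_k\tilde v_k,\qquad\tau_k\dot\iota_k=-\kappa_k\tilde v_k-\iota_k-F_k,
$$

where $F_k:=i_{\mathrm{net},k}-p_k^\star/v_{\mathrm r,k}+\tau_k\frac{d}{dt}i_{\mathrm{net},k}$. Equations (11) and (3) give $\|\dot x\|+\|\dot\theta\|\le Cf$. With $\|x\|\le M$ and (27), this yields $|F_k|\le C(z+f)$.

The function $Q_k:=\frac12(c_k\tilde v_k^2+\tau_k\iota_k^2/\kappa_k)$ is comparable to $\|\xi_k\|^2$, uniformly in $\kappa_k$. It satisfies

$$
\dot Q_k=-g_k\tilde v_k^2-\frac{\iota_k^2}{\kappa_k}-\frac{\iota_kF_k}{\kappa_k}\le-2\rho Q_k+C\kappa^{-1/2}\sqrt{Q_k}\,|F_k| ,
$$

which proves (17).

*The network error.* By (11),

$$
P\dot{\tilde x}=-\hat A\tilde x+BU(\sigma w)-P\hat A^{-1}BU\dot w .
$$

Here $\|\dot w\|\le C(\|\delta\|+\|\xi\|)$ and $\langle\tilde x,\hat A\tilde x\rangle\ge\rho\langle\tilde x,P\tilde x\rangle$. Differentiating $\langle\tilde x,P\tilde x\rangle$ gives (18).

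*The tracking error.* Let $J_k:=|\zeta_k|\,|\operatorname{Arg}(w_k\bar\zeta_k)|$. As a function of $\zeta_k\in\mathbb C$, it is Lipschitz with constant $\sqrt{1+\pi^2}$. As a function of $\theta_k$, it is Lipschitz with constant $|\zeta_k|\le M$.

Let $t'$ be a sampling instant of converter $k$ in the interval, and let $t\ge t'$ be no later than the next one. During $[t',t]$, the half-angle term turns $w_k$ toward the direction of $\zeta_k(t')$ by the angle

$$
\gamma_k(t-t')\sin\big(|\varphi_k(t')|/2\big).
$$

This angle is at least $\gamma_k(t-t')|\varphi_k(t')|/\pi$. It is at most $|\varphi_k(t')|$, because $\gamma_k(t-t')\le2$, so there is no overshoot. If $\zeta_k(t')=0$, both the angle and $J_k(t')$ vanish. The Lipschitz bounds account for the matching term and for the motion of $\zeta_k$. Since $1-\gamma_k(t-t')/\pi\le e^{-\rho(t-t')}$, we obtain

$$
J_k(t)\le e^{-\rho(t-t')}J_k(t')+C\int_{t'}^t\big(|\dot\zeta_k|+|\tilde v_k|\big)\,dr .
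$$

From $t_0$ up to the first sampling instant after it, the Lipschitz bounds alone give

$$
J_k(t)\le J_k(t_0)+M|\delta_k(t_0)|+C\int_{t_0}^t\big(|\dot\zeta_k|+|\tilde v_k|\big)\,dr .
$$

Over one sampling interval, the weight $e^{\rho t}$ changes by a factor of at most $e^{2/\pi}<2$. Multiplying the two inequalities by $e^{\rho t}$ and summing over consecutive intervals proves (19).

If $z\le1/4$, then $|\varphi_k|\le\frac43J_k$. Moreover, either $\delta_k(t)=\varphi_k(t')$ for some $t'\ge t_0$ with $0\le t-t'\le2/\gamma_k$, or $\delta_k(t)=\delta_k(t_0)$ and $t-t_0\le2/\gamma_k$. The right side of (19), multiplied by $e^{\rho t}$, is nondecreasing. The last claim follows. ∎

## References

[1] A. Tayyebi, A. Anta, and F. Dörfler, "Hybrid angle control and almost global stability of grid-forming power converters," arXiv:2008.07661, 2020.

[2] M. Chandorkar, D. Divan, and R. Adapa, "Control of parallel connected inverters in standalone AC supply systems," *IEEE Trans. Ind. Appl.*, vol. 29, no. 1, 1993.

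[3] C. Arghir, T. Jouini, and F. Dörfler, "Grid-forming control for power converters based on matching of synchronous machines," *Automatica*, vol. 95, 2018.

[4] D. A. Wiley, S. H. Strogatz, and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 015103, 2006.

[5] S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo, "Flow and elastic networks on the n-torus: Geometry, analysis, and computation," *SIAM Review*, vol. 64, no. 1, 2022.

[6] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

[7] D. Groß, M. Colombino, J.-S. Brouillon, and F. Dörfler, "The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

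[8] X. He, L. Huang, I. Subotić, V. Häberle, and F. Dörfler, "Quantitative stability conditions for grid-forming converters with complex droop control," arXiv:2310.09933, 2023.

[9] A. Tayyebi and F. Dörfler, "Hybrid angle control and almost global stability of non-synchronous hybrid AC/DC power grids," arXiv:2203.12256, 2022.

[10] A. Tayyebi, A. Magdaleno, D. Vettoretti, M. Chen, E. Prieto-Araujo, A. Anta, and F. Dörfler, "System-level performance and robustness of the grid-forming hybrid angle control," arXiv:2110.05988, 2021.

[11] J. Miller, M. A. Desai, X. He, R. S. Smith, and G. Hug, "Network-independent incremental passivity conditions for grid-forming inverter control," arXiv:2506.14469, 2025.

[12] A. Tayyebi, D. Vettoretti, A. Anta, and F. Dörfler, "Grid-forming hybrid angle control: Behavior, stability, variants and verification," arXiv:2307.09398, 2023.

[13] L. Scardovi, A. Sarlette, and R. Sepulchre, "Synchronization and balancing on the N-torus," *Systems & Control Letters*, vol. 56, no. 5, 2007.

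[14] E. Mallada, R. A. Freeman, and A. Tang, "Distributed synchronization of heterogeneous oscillators on networks with arbitrary topology," arXiv:1405.6467, 2014.

[15] S. Mariano, R. Bertollo, R. Postoyan, and L. Zaccarian, "Hybrid coupling rules for leaderless heterogeneous oscillators: Uniform global asymptotic and finite-time synchronization," arXiv:2308.13155, 2023.

[16] J. A. Suul, S. D'Arco, P. Rodríguez, and M. Molinas, "Impedance-compensated grid synchronisation for extending the stability range of weak grids with voltage source converters," *IET Gener. Transm. Distrib.*, vol. 10, no. 6, 2016.

[17] A. J. Noest, "Associative memory in sparse phasor neural networks," *Europhysics Letters*, vol. 6, 1988.

[18] M. Forti and P. Nistri, "Global convergence of neural networks with discontinuous neuron activations," *IEEE Trans. Circuits Syst. I*, vol. 50, no. 11, 2003.

[19] Z. Artstein and A. Vigodner, "Singularly perturbed ordinary differential equations with dynamic limits," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 126, 1996.

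[20] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, no. 1, 2000.
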